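# A Short Proof of Multiplicativity for MaxProb Pattern Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern databases (PDBs) give upper bounds on the maximal goal probability (MaxProb) of a finite probabilistic planning task. Klößner, Hoffmann, Steinmetz, and Torralba (2021) showed that the product of these bounds is still an upper bound if the patterns are *weakly orthogonal*, i.e., if for each action, at most one projection has a state with two distinct non-loop successors. Their proof rewrites the projections and then compares value-iteration sequences. Here we give a proof that needs neither step. No factor increases in expectation, so a factor that increases for one outcome must decrease for another. Weak orthogonality allows this for only one factor at a time, and hence the product does not increase in expectation either. The other multiplicativity criterion of Klößner et al., independence, follows by the same approach.

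## Introduction

Optimal heuristic search for MaxProb (Kolobov et al. 2011) requires *admissible* heuristics, which never underestimate the goal probability. Klößner et al. (2021) obtain such heuristics by carrying PDBs (Culberson and Schaeffer 1998; Edelkamp 2001) over from classical planning. Their main theorem (Theorem 4 of that paper) is the counterpart of classical additivity (Felner, Korf, and Hanan 2004; Haslum et al. 2007): the PDB heuristics of a weakly orthogonal pattern collection can be admissibly multiplied. Later work treats pattern selection (Klößner et al. 2022b) and additive combinations for stochastic shortest-path problems (Klößner and Hoffmann 2021; Klößner et al. 2022a). We are not aware of another proof of the theorem.

The original proof has two stages. First, within each projection, actions with a single non-loop successor are made deterministic, relying on the fact that this preserves optimal values. Second, an induction compares value iteration in the task with value iteration in the modified projections. The first stage cannot just be dropped: as we show by example, the inductive inequality can fail for the unmodified projections at every positive horizon.

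Here we avoid both stages by looking only at the optimal values. The proof rests on one observation. If an outcome of an action raises a PDB value, then another outcome lowers it. Together with the current value, this makes three different values and thus three different abstract states. Weak orthogonality says that such a triple exists in at most one projection.

The other ingredients are known. Bounding a least fixed point by a one-step inequality is fixed-point induction (Tarski 1955; Park 1969), a standard tool for reachability in MDPs (e.g., Chatterjee et al. 2025, Proposition 3). Consistency of additive abstraction heuristics is familiar from classical search (Yang et al. 2008). Bounding all factors but one, and averaging the remaining one, is also how Klößner et al. carry out their induction step. Our contribution is the observation above, which makes that step work directly on the unmodified PDBs. Everything we use is proved below.

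## Preliminaries

We consider probabilistic SAS$^+$ tasks $\Pi$, with a finite set $\mathbb{V}$ of finite-domain variables and a finite set of actions. *States* are complete variable assignments. The *goal* is a partial assignment, and the states extending it are the *goal states*. An action $a$ has a precondition $pre_a$ and a probability distribution $P_a$ over effects, where precondition and effects are partial assignments. Effects of probability 0 are discarded. We write $e \circ s$ for $s$ overwritten by $e$, and $\sigma|_V$ for the restriction of a possibly partial assignment $\sigma$ to $V \subseteq \mathbb{V}$.

The actions applicable in $s$ are $\mathcal{A}(s) = \{a \mid pre_a \subseteq s\}$. Like Klößner et al., we assume $\mathcal{A}(s) \neq \emptyset$, which an idle action ensures. Once $s$ and $a \in \mathcal{A}(s)$ are fixed, $t$ denotes the random successor $e \circ s$ with $e$ drawn from $P_a$. Its possible values are the *outcomes*, and $\mathbb{E}_{s,a}$ denotes expectation.

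A *heuristic* is a function $h$ from states to $[0,1]$. The Bellman operator $B$ acts on heuristics by

$$(Bh)(s) = \begin{cases} 1 & \text{if } s \text{ is a goal state,} \\ \max_{a \in \mathcal{A}(s)} \mathbb{E}_{s,a}[h(t)] & \text{otherwise.} \end{cases}$$

The maximal goal probability $\mathcal{V}^*$ is the pointwise least fixed point of $B$. We call $h$ *admissible* if $h \geq \mathcal{V}^*$, *goal-aware* if it equals 1 on goal states, and *consistent* if

$$\mathbb{E}_{s,a}[h(t)] \leq h(s) \qquad \text{for all } s \text{ and all } a \in \mathcal{A}(s).$$

Fixed-point induction then takes the following form.

**Lemma 1** *Every goal-aware and consistent heuristic $h$ is admissible.*

*Proof.* The assumptions give $Bh \leq h$. As $B$ is monotone, $h \geq Bh \geq B^2h \geq \dots \geq 0$. As $B$ is continuous, the limit of this sequence is a fixed point, so it is at least $\mathcal{V}^*$. □

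Our running example is a trimmed version of the logistics task of Klößner et al. A truck $T$ has to cross road $R_1$ and then road $R_2$. Each road can be tried once. With probability 0.8 the road is marked clear and the truck crosses. Otherwise it is marked blocked and the truck stays. The initial goal probability is 0.64.

## MaxProb Pattern Databases

A *pattern* is a set $V \subseteq \mathbb{V}$. The *projection* $\Pi_V$ is the task obtained by restricting the goal, the preconditions and the effects to $V$, adding up the probabilities of effects that become equal. Its states are called *abstract states*. Since

$$(e \circ s)|_V = e|_V \circ s|_V,$$

applying $a \in \mathcal{A}(s)$ to $s|_V$ in $\Pi_V$ yields a successor distributed as $t|_V$. This is the property by which Klößner et al. define the projected MDP. With $\mathcal{V}^*_V$ the maximal goal probability in $\Pi_V$, the *PDB heuristic* is $h^V(s) := \mathcal{V}^*_V(s|_V)$.

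**Lemma 2** *For every pattern $V$, $h^V$ is goal-aware and consistent.*

*Proof.* Goal states project to abstract goal states, so $h^V$ is goal-aware. Let $a \in \mathcal{A}(s)$. If $s|_V$ is an abstract goal state, then $\mathbb{E}_{s,a}[h^V(t)] \leq 1 = h^V(s)$. Otherwise, $\mathbb{E}_{s,a}[h^V(t)]$ is the term for $a$ in the Bellman maximum of $\Pi_V$ at $s|_V$, and this maximum equals $h^V(s)$. □

In particular, each $h^V$ is admissible, which is Theorem 1 of Klößner et al.

## Multiplicative MaxProb PDBs

For a nonempty collection $\mathcal{C}$ of patterns, let

$$h^{\mathcal{C}}_{\mathrm{mul}}(s) := \prod_{V \in \mathcal{C}} h^V(s).$$

This product is always goal-aware. By Lemma 1, it is therefore admissible whenever it is consistent.

### Orthogonality

We begin with the main criterion. The patterns are allowed to overlap.

**Definition 1 (Weak Orthogonality)** *An action $a$ is* fully stochastic on $V$ *if some state $\sigma$ of $\Pi_V$ has two distinct outcomes under $a$, both different from $\sigma$. A collection $\mathcal{C}$ is* weakly orthogonal *if no action is fully stochastic on two of its patterns.*

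**Theorem 1** *If $\mathcal{C}$ is weakly orthogonal, then $h^{\mathcal{C}}_{\mathrm{mul}}$ is consistent, and hence admissible.*

*Proof.* Fix $s$ and $a \in \mathcal{A}(s)$. Say that $V \in \mathcal{C}$ *rises* if $h^V(t_1) > h^V(s)$ for some outcome $t_1$. In that case, consistency of $h^V$ (Lemma 2) forces $h^V(t_2) < h^V(s)$ for some outcome $t_2$. The abstract states $s|_V$, $t_1|_V$, $t_2|_V$ have three different values, so they are distinct, and $a$ is fully stochastic on $V$.

Hence at most one pattern rises. Let $W$ be that pattern, or any pattern of $\mathcal{C}$ if none rises. For $V \neq W$, every outcome satisfies $0 \leq h^V(t) \leq h^V(s)$. Using this, and then consistency of $h^W$, we get

$$\mathbb{E}_{s,a}\big[h^{\mathcal{C}}_{\mathrm{mul}}(t)\big] \;\leq\; \mathbb{E}_{s,a}\big[h^W(t)\big] \prod_{V \in \mathcal{C} \setminus \{W\}} h^V(s) \;\leq\; h^{\mathcal{C}}_{\mathrm{mul}}(s). \qquad \square$$

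In the running example, the patterns $\{T, R_1\}$ and $\{T, R_2\}$ are weakly orthogonal, and both have initial value 0.8. Trying the first road moves the first factor to 1 or to 0 and leaves the second at 0.8. Only the first pattern rises, and the product 0.64 is exact.

Theorem 1 also covers the syntactic formulation of Klößner et al. They test whether $a$ has effects $e, e'$ for which $pre_a|_{V'}$, $e|_{V'}$ and $e'|_{V'}$ are pairwise distinct, where $V'$ consists of the variables of $V$ assigned by $e$ or $e'$. Suppose that $a$ is fully stochastic on $V$ in the sense of Definition 1, with witnesses $\sigma, e, e'$. Overwriting $\sigma$ with these three assignments gives the distinct states $\sigma$, $e|_V \circ \sigma$ and $e'|_V \circ \sigma$, so the assignments are distinct as well. The same holds if the effects are first completed with the values of the precondition. Thus every collection that is weakly orthogonal by their test satisfies Definition 1.

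Their Theorem 3 and Corollary 1 follow at once. Call $\mathcal{C}$ *orthogonal* if every action that has more than one outcome in some state induces non-loop transitions in at most one of the projections.

**Corollary 1** *If $\mathcal{C}$ is orthogonal, then $h^{\mathcal{C}}_{\mathrm{mul}}$ is admissible.*

*Proof.* An action that is fully stochastic on $V$ has a non-loop transition in $\Pi_V$. It also has several outcomes in any state that extends both the witness $\sigma$ and the precondition. So $\mathcal{C}$ is weakly orthogonal. □

From now on, let $U := \bigcup_{V \in \mathcal{C}} V$.

**Corollary 2** *If $\mathcal{C}$ is weakly orthogonal, then $h^U \leq h^{\mathcal{C}}_{\mathrm{mul}}$.*

*Proof.* Apply Theorem 1 to the task $\Pi_U$, whose projection onto each $V \in \mathcal{C}$ is again $\Pi_V$. □

### Independence

The second criterion of Klößner et al. (their Theorem 5 and Corollary 2) fits the same scheme. Write $\mathcal{T}_V(\sigma, a, \tau)$ for the transition probabilities of $\Pi_V$.

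**Definition 2 (Independence)** *A collection $\mathcal{C}$ is* independent *if its patterns are pairwise disjoint and $\mathcal{T}_U(\sigma, a, \tau) = \prod_{V \in \mathcal{C}} \mathcal{T}_V(\sigma|_V, a, \tau|_V)$ for all $\sigma, a, \tau$.*

**Theorem 2** *If $\mathcal{C}$ is independent, then $h^{\mathcal{C}}_{\mathrm{mul}}$ is consistent and admissible, and $h^U \leq h^{\mathcal{C}}_{\mathrm{mul}}$.*

*Proof.* Fix $s$ and $a \in \mathcal{A}(s)$. By disjointness, the states of $\Pi_U$ are exactly the tuples of abstract states, one for each $V \in \mathcal{C}$. Definition 2 therefore says that the random variables $t|_V$ are mutually independent. With Lemma 2,

$$\mathbb{E}_{s,a}\big[h^{\mathcal{C}}_{\mathrm{mul}}(t)\big] = \prod_{V \in \mathcal{C}} \mathbb{E}_{s,a}\big[h^V(t)\big] \leq h^{\mathcal{C}}_{\mathrm{mul}}(s).$$

Lemma 1 gives admissibility. Applying this to the task $\Pi_U$ gives the last claim. □

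### Relation between Multiplicativity Criteria

A small example separates the two criteria and shows why it helps to work with optimal values. Take binary variables $v, w$, both initially 0, and the goal $v = w = 1$. There is one action, without precondition. With probability $\frac12$ it sets both variables to 1, and otherwise its effect is empty. The collection $\{\{v\}, \{w\}\}$ is weakly orthogonal, both by Definition 1 and by the syntactic test.

The probability of reaching the goal within $n$ steps is $1 - 2^{-n}$, in the task and in each projection. But

$$(1 - 2^{-n})^2 < 1 - 2^{-n} \qquad \text{for all } n \geq 1.$$

So the product bound fails for all these value-iteration iterates and holds only in the limit. The original proof removes self-loops from the projections before comparing iterates, and thereby avoids this failure. The proof of Theorem 1 never considers the iterates of a projection.

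The collection is also disjoint but not independent, since the transition to the goal has probability $\frac12$ rather than $\frac14$. Thus Theorem 7 of Klößner et al., by which disjoint weakly orthogonal collections are independent, does not hold as stated. Their admissibility results are unaffected. The example does show that Theorem 1 is not a special case of Theorem 2, even for disjoint patterns.

The two proofs can nevertheless be merged, because only the rising patterns matter.

**Theorem 3** *Suppose that, for every $s$ and $a \in \mathcal{A}(s)$, the random variables $h^V(t)$ of the rising patterns $V \in \mathcal{C}$ are mutually independent. Then $h^{\mathcal{C}}_{\mathrm{mul}}$ is consistent, and hence admissible.*

*Proof.* Let $\mathcal{R}$ be the set of rising patterns for $s$ and $a$. Bounding the other factors by their values at $s$, and then using independence and Lemma 2, we get

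$$\mathbb{E}_{s,a}\big[h^{\mathcal{C}}_{\mathrm{mul}}(t)\big] \leq \prod_{V \in \mathcal{R}} \mathbb{E}_{s,a}\big[h^V(t)\big] \prod_{V \in \mathcal{C} \setminus \mathcal{R}} h^V(s) \leq h^{\mathcal{C}}_{\mathrm{mul}}(s). \qquad \square$$

Under weak orthogonality the hypothesis holds because $|\mathcal{R}| \leq 1$. Under independence it holds because all factors are independent.

## Conclusion

Weakly orthogonal MaxProb PDBs are multiplicative because each factor is consistent and, for a given state and action, at most one factor can increase. This yields the theorem of Klößner et al. in full, directly from the definitions, and shows that the product is consistent as well. The condition on rising patterns can be checked from the stored PDB values and is implied by weak orthogonality. Whether it admits usefully larger collections in practice is a question for future work.

## References

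Chatterjee, K.; Quatmann, T.; Schäffeler, M.; Weininger, M.; Winkler, T.; and Zilken, D. 2025. Fixed Point Certificates for Reachability and Expected Rewards in MDPs. arXiv:2501.11467.

Culberson, J. C.; and Schaeffer, J. 1998. Pattern Databases. *Computational Intelligence* 14(3): 318–334.

Edelkamp, S. 2001. Planning with Pattern Databases. In *Proc. ECP'01*, 13–24.

Felner, A.; Korf, R.; and Hanan, S. 2004. Additive Pattern Database Heuristics. *JAIR* 22: 279–318.

Haslum, P.; Botea, A.; Helmert, M.; Bonet, B.; and Koenig, S. 2007. Domain-Independent Construction of Pattern Database Heuristics for Cost-Optimal Planning. In *Proc. AAAI'07*, 1007–1012.

Klößner, T.; and Hoffmann, J. 2021. Pattern Databases for Stochastic Shortest Path Problems. In *Proc. SoCS'21*.

Klößner, T.; Hoffmann, J.; Steinmetz, M.; and Torralba, Á. 2021. Pattern Databases for Goal-Probability Maximization in Probabilistic Planning. In *Proc. ICAPS'21*.

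Klößner, T.; Pommerening, F.; Keller, T.; and Röger, G. 2022a. Cost Partitioning Heuristics for Stochastic Shortest Path Problems. In *Proc. ICAPS'22*.

Klößner, T.; Steinmetz, M.; Torralba, Á.; and Hoffmann, J. 2022b. Pattern Selection Strategies for Pattern Databases in Probabilistic Planning. In *Proc. ICAPS'22*, 184–192.

Kolobov, A.; Mausam; Weld, D. S.; and Geffner, H. 2011. Heuristic Search for Generalized Stochastic Shortest Path MDPs. In *Proc. ICAPS'11*.

Park, D. 1969. Fixpoint Induction and Proofs of Program Properties. *Machine Intelligence* 5: 59–78.

Tarski, A. 1955. A Lattice-Theoretical Fixpoint Theorem and Its Applications. *Pacific Journal of Mathematics* 5(2): 285–309.

Yang, F.; Culberson, J.; Holte, R.; Zahavi, U.; and Felner, A. 2008. A General Theory of Additive State Space Abstractions. *JAIR* 32: 631–662.
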